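# The cost of joining weak marginals over marked graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that cell probabilities, conditional means and conditional covariances are given on several sets of discrete and continuous variables, and agree on overlaps. If all variables are of one type, a junction tree of these sets guarantees a joint distribution. For mixed variables it does not. We ask how much noise must be added to the continuous variables to obtain one. The probabilities and conditional means are kept, and the noise is measured by the factor by which the covariance matrix of each set may grow. We determine the worst-case factor for every family of sets. It is finite exactly when every complete set of the associated marked graph lies in a member of the family, and every chordless cycle of length at least four has at least four edges joining a discrete vertex to a continuous one. It then equals the largest number of cliques in the boundary of a connected component of continuous vertices. The factor can be computed in polynomial time. In contrast, deciding whether given data need any noise is NP-hard, even for families with a junction tree.

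## 1. INTRODUCTION

Graphical models allow a distribution of many variables to be handled through small sets of variables [12]. Local information is a table of probabilities in the discrete case, and a mean vector and covariance matrix in the Gaussian case. In the mixed models of Lauritzen and Wermuth [13] it is a weak marginal, which gives a probability, a mean vector and a covariance matrix for each cell of the discrete variables.

Wang and Guo [18] showed that the basic blocks of a marked graph form a junction tree. Their blocks come from M-decompositions, which use only some of the complete separators. In this paper we ask what is lost when other separators are used, or when there is no tree at all. Consider the path $I-Y-J$, where $I,J$ are binary and $Y$ is continuous. One weak marginal may say that $Y$ is a standardized function of a fair coin $I$, and the other that it is a standardized function of a biased coin $J$. They agree on the mean and variance of $Y$, but no joint distribution has both. The conflict disappears after enough noise is added to $Y$. How much noise is needed for a general family of sets?

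The noiseless problem is classical for variables of one type. All consistent data on a family can be joined if and only if the family has a junction tree. This is due to Vorob'ev [17] and Kellerer [10] for probabilities, and to Grone, Johnson, Sá and Wolkowicz [7] for covariances; see also [2]. For decomposable marked graphs [15], weak marginals can be joined by the regressions used in [6, 11]. Among related problems, Blekherman and Shu [4] study the diagonal correction needed to complete a partial covariance matrix. Atserias and Kolaitis [1] show that acyclicity need not suffice for tables with values in a monoid, and Lauritzen and Zwiernik [14] consider density operators on chordal graphs. The path above is also a form of the joint measurability problem for matrix-valued measures, where restoring compatibility by noise is a standard idea [8]. We know of no earlier determination of the noise needed for mixed variables.

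We keep the probabilities and conditional means, let the conditional covariances increase, and allow the total covariance matrix on each set to grow by a factor of at most $c$. Theorem 4.4 gives, for every family, the least $c$ that suffices for all consistent data. This factor is an integer or infinity. It equals one exactly when the maximal sets have an ordering with the marked running intersection property, which contains both classical theorems. It is finite for every family with a junction tree, and also for some families without one. The proof rests on a decomposition whose separators need not be complete.

We further show that, among separation trees with complete obstructors, those on which exact extendability can be decided node by node are the ones that split no MP-block. Finally, we give a polynomial algorithm for the factor and prove that deciding exact extendability of given data is NP-hard.

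## 2. PRELIMINARIES

Let $V=\Delta\cup\Gamma$ be a finite set of discrete vertices $\Delta$ and continuous vertices $\Gamma$. Each discrete variable has a fixed finite set of at least two levels. In examples we code two levels by $\pm1$ or by $0,1$, and give the others probability zero. A *random sign* is uniform on $\{-1,1\}$. A random vector on $V$ is written $X=(I,Y)$, and always has finite second moments. For $U\subseteq V$, its discrete and continuous coordinates in $U$ are $I_U$ and $Y_U$. It is *conditional Gaussian* if $Y$ given $I$ is Gaussian, possibly degenerate. We write $M\preceq M'$ if $M'-M$ is positive semidefinite.

A *family* $\mathcal U$ is a collection of subsets with union $V$. Its marked graph $G$ joins two vertices if they lie in a common member. The family is *conformal* if every complete set of $G$ lies in a member. A *clique* is a maximal complete set, and $G(W)$ is the subgraph induced by $W$. A *hole* is a chordless cycle of length at least four, and a graph without holes is *chordal*. An edge is *mixed* if it joins $\Delta$ to $\Gamma$. The connected components of $G(\Gamma)$ are the *continuous components*. For $P\subseteq\Gamma$, let $\partial P$ be the set of discrete vertices with a neighbor in $P$.

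We use the following terms from [18]. A *junction tree* of a family is a tree on its members in which the nodes containing any given vertex form a subtree. The intersections of adjacent nodes are its *obstructors*. It is a *separation tree* for a graph if each edge of the graph lies in a node. A sequence $U_1,\dots,U_k$ has the *marked running intersection property* (MRIP) if, for each $j\ge2$, the set $S_j=U_j\cap(U_1\cup\dots\cup U_{j-1})$ lies in an earlier member, and $S_j\subseteq\Delta$ or $U_j\setminus S_j\subseteq\Gamma$.

A partition $(A,B,S)$ of $V$ with $A,B\ne\emptyset$ is an *M-decomposition* if $S$ is complete, no edge joins $A$ to $B$, and one of $A\subseteq\Gamma$, $B\subseteq\Gamma$, $S\subseteq\Delta$ holds. A graph without one is *M-prime*. The maximal sets inducing M-prime subgraphs are the *MP-blocks*. The *star graph* $G^\star$ has one extra vertex, adjacent exactly to $\Delta$.

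**Definition 2.1.** A *weak marginal* on $U$ is the array
$$
P(I_U=i),\qquad E[\mathbf 1_{\{I_U=i\}}Y_U],\qquad E[\mathbf 1_{\{I_U=i\}}Y_UY_U^{\top}] \tag{2.1}
$$
of some random vector on $U$, where $i$ runs over the cells. It restricts to subsets of $U$ by summing over cells and deleting coordinates. A *system* on $\mathcal U$ consists of a weak marginal on each member, such that any two agree on the intersection of their sets.

A system gives a weak marginal on every subset $U$ of a member. We denote its cell probabilities by $p_U(i)$, its conditional means and covariances by $\xi_U(i)$ and $\Sigma_U(i)$, and its total covariance matrix by $\Omega_U$. Conditional quantities refer only to cells of positive probability.

**Definition 2.2.** Let $c\ge1$. A random vector on $V$ is a *$c$-extension* of a system if, for all $U\in\mathcal U$ and all cells $i$,

- (E1) $P(I_U=i)=p_U(i)$ and $E[Y_U\mid I_U=i]=\xi_U(i)$;
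- (E2) $\operatorname{Cov}(Y_U\mid I_U=i)\succeq\Sigma_U(i)$;
- (E3) $\operatorname{Cov}(Y_U)\preceq c\,\Omega_U$.

The *inflation factor* $\kappa(\mathcal U)$ is the infimum of the $c$ for which every system on $\mathcal U$ has a $c$-extension. It is $\infty$ if there is no such $c$.

Conditions (E1) and (E2) describe the effect of adding noise of conditional mean zero, and (E3) limits its size. Given (E1), condition (E2) says that the third array in (2.1) is at least the prescribed one. Hence the three conditions pass to subsets of members. By the law of total covariance, (E1) and (E2) imply
$$
\operatorname{Cov}(Y_U)\succeq\Omega_U, \tag{2.2}
$$
with equality only if equality holds in (E2). Thus a 1-extension reproduces all the weak marginals, and we call it *exact*.

A system on a marked graph $G$ means a system on its cliques, and $\kappa(G)$ is the corresponding factor. Such a system is *feasible on* $W$ if its restriction to $G(W)$ has an exact extension.

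**Lemma 2.1.** *For $W\subseteq V$, let $\mathcal U_W=\{U\cap W:U\in\mathcal U\}$. Then $\kappa(\mathcal U_W)\le\kappa(\mathcal U)$.*

*Proof.* Enlarge a system on $\mathcal U_W$ to one on $\mathcal U$ by making the variables outside $W$ random signs, independent of each other and of the rest. A $c$-extension of the new system restricts to one of the old system. □

## 3. CHARACTERIZATIONS OF TAME GRAPHS

In this section, we study the graphs for which the inflation factor will be finite.

**Definition 3.1.** A marked graph is *tame* if every hole has at least four mixed edges. For a continuous component $C$, let $m(C)$ be the number of cliques of $G(\partial C)$, with $m(C)=1$ if $\partial C=\emptyset$. Put $m(G)=\max_C m(C)$, with $m(G)=1$ if $\Gamma=\emptyset$.

A cycle has an even number of mixed edges. So the excluded holes either have vertices of one type only, or consist of one discrete arc and one continuous arc. Chordal graphs are tame, and so is a four-cycle whose vertices alternate in type. Induced subgraphs of tame graphs are tame. If $G$ is tame, then $G(\Delta)$ is chordal. If $\Delta$ is complete, then $G$ is tame if and only if it is chordal.

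**Lemma 3.1.** *Let $G$ be tame, and let $P$ be a nonempty connected set of vertices of one type.*

(i) *If $S\subseteq\Delta\setminus P$ is complete and each vertex of $S$ has a neighbor in $P$, then some vertex of $P$ is adjacent to all of $S$.*

(ii) *If $P\subseteq\Gamma$, then every induced path in $G(\Delta)$ with both ends in $\partial P$ lies in $\partial P$.*

*Proof.* (i) Choose $v_0\in P$ with the most neighbors in $S$, and suppose that it is not adjacent to $s\in S$. Let $v_0,\dots,v_k$ be a shortest path in $P$ from $v_0$ to a neighbor of $s$. By the choice of $v_0$, some $s'\in S$ is adjacent to $v_0$ but not to $v_k$. Let $v_j$ be the last neighbor of $s'$ on the path. Then $s',v_j,\dots,v_k,s$ is a hole with at most two mixed edges, a contradiction.

(ii) Otherwise some subpath has its ends in $\partial P$ and a nonempty interior outside $\partial P$. Join its ends by a shortest path with interior in $P$. This gives a hole with two mixed edges. □

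Suppose that $\Delta$ is not complete. A *split* is a partition $(A,B,S)$ of $\Delta$ such that $A$ is a component of $G(\Delta\setminus S)$, $B\neq\emptyset$, and each vertex of $S$ has a neighbor in every component of $G(\Delta\setminus S)$. To find one, start with the complement in $\Delta$ of a nonadjacent pair, and remove vertices from it as long as the rest of $G(\Delta)$ stays disconnected.

If $G(\Delta)$ is chordal, then $S$ is complete, since minimal separators of chordal graphs are complete [5]. For any $a\in A$, $b\in B$ and $s\in S$, shortest paths from $a$ to $s$ in $A\cup\{s\}$ and from $s$ to $b$ in $B\cup\{s\}$ together form an induced path. We call it an *$a$–$s$–$b$ path*.

For a split, put $G_1=G(V\setminus B)$ and $G_2=G(V\setminus A)$. Both graphs contain all of $\Gamma$. Let $\Gamma_S$ be the set of continuous vertices adjacent to every vertex of $S$.

**Theorem 3.1.** *Let $G(\Delta)$ be chordal and let $(A,B,S)$ be a split. Then $G$ is tame if and only if $G_1$ and $G_2$ are tame and no component of $G(\Gamma\setminus\Gamma_S)$ has neighbors in both $A$ and $B$.*

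*Proof.* Let $G$ be tame, so that $G_1$ and $G_2$ are tame. Suppose that a component $P$ of $G(\Gamma\setminus\Gamma_S)$ has neighbors $a\in A$ and $b\in B$. Lemma 3.1(ii), applied to the $a$–$s$–$b$ paths, gives $S\subseteq\partial P$. By Lemma 3.1(i), $P$ meets $\Gamma_S$, a contradiction.

Conversely, assume the stated conditions, and suppose that some hole has at most two mixed edges. It meets both $A$ and $B$, and it has a continuous vertex because $G(\Delta)$ is chordal. Its discrete arc is an induced path, and meets the complete set $S$ in consecutive vertices. This arc therefore has one end in $A$, one end in $B$, and an interior vertex $s\in S$. By assumption, the continuous arc contains a vertex of $\Gamma_S$. That vertex is adjacent to $s$, which gives a chord. □

The graphs $G$, $G_1$ and $G_2$ have the same continuous components. Write $m_1(C)$ and $m_2(C)$ for the values of $m(C)$ in $G_1$ and $G_2$.

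**Lemma 3.2.** *Let $(A,B,S)$ be a split of a tame graph. If $\partial C$ meets both $A$ and $B$, then $m(C)=m_1(C)+m_2(C)$.*

*Proof.* Take $a\in A\cap\partial C$ and $b\in B\cap\partial C$. All $a$–$s$–$b$ paths lie in $\partial C$ by Lemma 3.1(ii). Thus $S\subseteq\partial C$, and every vertex of $S$ has a neighbor in the component of $G(A\cap\partial C)$ containing $a$. By Lemma 3.1(i), some vertex of $A\cap\partial C$ is adjacent to all of $S$. Hence every clique of $G(\partial C\setminus B)$ meets $A$, and so is a clique of $G(\partial C)$. The same holds with $A$ and $B$ exchanged. These two lists of cliques are disjoint, and every clique of $G(\partial C)$ occurs in one of them. □

**Theorem 3.2.** *A marked graph $G$ is tame with $m(G)=1$ if and only if $G^\star$ is chordal.*

*Proof.* The condition $m(G)=1$ says that every $\partial C$ is complete. Equivalently, no induced path with nonempty continuous interior has two discrete ends. This says that no hole of $G^\star$ passes through the extra vertex. A hole of $G$ with at least four mixed edges contains such a path. So when $m(G)=1$, the graph $G$ is tame if and only if it is chordal. □

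## 4. THE INFLATION FACTOR OF A FAMILY

This section determines $\kappa(\mathcal U)$ and relates it to the tree of MP-blocks.

### 4.1 Extensions for tame graphs

The first lemma is the usual way of joining along an M-decomposition; compare [6, 11].

**Lemma 4.1.** *Let $(A,B,S)$ be an M-decomposition of $G$. A system that is feasible on $A\cup S$ and on $B\cup S$ is feasible on $V$. If $B\subseteq\Gamma$ and the extension on $A\cup S$ is conditional Gaussian, then the extension on $V$ can be chosen conditional Gaussian.*

*Proof.* Let $X$ and $X'$ be exact extensions on $A\cup S$ and $B\cup S$. They have the same weak marginal on $S$. If $S\subseteq\Delta$, couple them so that they agree on $S$.

If $B\subseteq\Gamma$, let $a(i)+H(i)Y'_S$ be a least squares regression of $Y'_B$ on $Y'_S$ in the cell $I'_S=i$, with residual covariance $\Lambda(i)$. Extend $X$ by
$$
Y_B=a(I_S)+H(I_S)Y_S+\Lambda(I_S)^{1/2}Z,
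$$
where $Z$ is an independent standard Gaussian vector. The weak marginal on $B\cup S$ is then that of $X'$. The case $A\subseteq\Gamma$ is symmetric. Every clique lies in $A\cup S$ or $B\cup S$, so the extension is exact. □

**Theorem 4.1.** *For every system on a tame graph $G$, there is a conditional Gaussian vector that satisfies (E1) and (E2) on all complete sets, and satisfies*
$$
\operatorname{Cov}(Y_K)\preceq m(C)\,\Omega_K
$$
*whenever the complete set $K$ meets the continuous component $C$. In particular, it is an $m(G)$-extension.*

*Proof.* We use induction on $|V|$. If $G$ is complete, take a conditional Gaussian vector with the given weak marginal.

Suppose that $\Delta$ is complete but $G$ is not. Then $G$ is chordal, so it has two nonadjacent vertices with complete neighborhoods [5]. One of them, say $\gamma$, is continuous. All boundaries in $G(V\setminus\{\gamma\})$ are complete, so induction gives an exact conditional Gaussian extension there. Apply Lemma 4.1 with $B=\{\gamma\}$ and $S$ the neighborhood of $\gamma$.

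Now suppose that $\Delta$ is not complete, and take a split $(A,B,S)$. Induction gives vectors $X^1=(I^1,Y^1)$ for $G_1$ and $X^2=(I^2,Y^2)$ for $G_2$. Since $S$ is complete, $I^1_S$ and $I^2_S$ have the same law. Couple the two vectors so that $I^1_S=I^2_S$ and they are independent given this common value. This defines $I$ on $\Delta$. Put
$$
R^k=Y^k-E[Y^k\mid I_S],\qquad k=1,2.
$$
Then $E[R^2\mid X^1]=0$ and $E[R^1\mid X^2]=0$.

We define $Y$ on each continuous component $C$. If $\partial C$ misses $B$, put $Y_C=Y^1_C$. Every complete set meeting $C$ then lies in $G_1$, and $m_1(C)=m(C)$, so the required conditions hold on it. If $\partial C$ meets $B$ and misses $A$, put $Y_C=Y^2_C$.

Suppose that $\partial C$ meets both $A$ and $B$. Let $C_0=C\cap\Gamma_S$. By Theorem 3.1, we can partition $C\setminus C_0$ into $C_A$ and $C_B$ so that no edge joins $A\cup C_A$ to $B\cup C_B$. Define
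$$
Y_\gamma=
\begin{cases}
Y^1_\gamma+R^2_\gamma, & \gamma\in C_A\cup C_0,\\
Y^2_\gamma+R^1_\gamma, & \gamma\in C_B\cup C_0.
\end{cases} \tag{4.1}
$$
For $\gamma\in C_0$, the set $S\cup\{\gamma\}$ is complete in both $G_1$ and $G_2$. Hence (E1) gives $E[Y^1_\gamma\mid I_S]=E[Y^2_\gamma\mid I_S]$, and the two formulas agree.

Let $K$ be a complete set meeting $C$. It misses $A\cup C_A$ or $B\cup C_B$, and by symmetry we may assume the latter. Then $K$ lies in $G_1$ and $Y_K=Y^1_K+R^2_K$. As $E[R^2\mid X^1]=0$, adding $R^2_K$ preserves the conditional means given $I_K$ and increases the conditional covariances. This proves (E1) and (E2). The complete set $K\cap\Gamma$ also lies in $G_2$, so
$$
\begin{aligned}
\operatorname{Cov}(Y_K)&=\operatorname{Cov}(Y^1_K)+\operatorname{Cov}(R^2_K)\\
&\preceq\operatorname{Cov}(Y^1_K)+\operatorname{Cov}(Y^2_K)
\preceq\big(m_1(C)+m_2(C)\big)\Omega_K .
\end{aligned}
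$$
The last matrix is $m(C)\Omega_K$ by Lemma 3.2.

A complete subset of $\Delta$ lies in $G_1$ or $G_2$, and so has the prescribed law. Finally, given $I$, the vectors $Y^1$ and $Y^2$ are independent and Gaussian, and $Y$ is an affine function of them. □

For example, take the four-cycle $I-Y_1-J-Y_2-I$, where $I$ and $J$ are random signs. Let the four edges prescribe $Y_1=I$, $Y_1=J$, $Y_2=-J$ and $Y_2=I$. The family has no junction tree, and the system has no exact extension. The construction makes $I$ and $J$ independent and gives the 2-extension $Y_1=I+J$, $Y_2=I-J$.

### 4.2 Lower bounds and the exact value

**Theorem 4.2.** *If $G$ is tame, then $\kappa(G)\ge m(G)$.*

*Proof.* Let $C$ be a continuous component with $m=m(C)\ge2$, and let $D_1,\dots,D_m$ be the cliques of $G(\partial C)$. Fix $0<\varepsilon<1$ and put $\varepsilon_j=\varepsilon^j$. For variables with values $\pm1$, define
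$$
\chi_j=\prod_{\delta\in D_j}I_\delta,\qquad
Z_j=\frac{\mathbf 1_{\{\chi_j=-1\}}-\varepsilon_j}{\sqrt{\varepsilon_j(1-\varepsilon_j)}}.
$$
Define a random vector $X^{(j)}$ on $V$ as follows. The event $\chi_j=-1$ has probability $\varepsilon_j$, and $I_{D_j}$ is uniform given $\chi_j$. We set $Y_\gamma=Z_j$ for all $\gamma\in C$. All other coordinates are independent random signs. Then $Z_j$ has mean 0 and variance 1. The variables in any proper subset of $D_j$ are independent random signs, jointly independent of $Z_j$.

For each clique $U$ of $G$, choose $j$ with $U\cap\partial C\subseteq D_j$, and give $U$ the weak marginal of $X^{(j)}$. Suppose that $U$ and $U'$ receive different indices $j$ and $k$. Then $U\cap U'\cap\partial C$ is a proper subset of both $D_j$ and $D_k$. Under both vectors, the discrete variables in $U\cap U'$ are therefore independent random signs, independent of the continuous variables. The continuous variables have the same means and covariances under both. So we have defined a system.

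Let $(I,Y)$ be a $c$-extension. For adjacent $\gamma,\mu\in C$, conditions (E1) and (E3) give $E(Y_\gamma-Y_\mu)^2=0$. Hence all variables in $C$ equal one variable $Y_0$, with $EY_0^2\le c$. By Lemma 3.1(i), each $D_j$ lies in a clique meeting $C$, and that clique received the index $j$. Thus (E1) gives $P(\chi_j=-1)=\varepsilon_j$ and $E[Y_0Z_j]=1$.

For $j<k$ we have $P(\chi_j=\chi_k=-1)\le\varepsilon_k$, so
$$
E[Z_jZ_k]\le\sqrt{\frac{\varepsilon_k(1-\varepsilon_j)}{\varepsilon_j(1-\varepsilon_k)}}\le\sqrt\varepsilon .
$$
The Cauchy–Schwarz inequality for $Y_0$ and $\sum_jZ_j$ gives $m^2\le c\,\big(m+m(m-1)\sqrt\varepsilon\big)$. Therefore
$$
c\ge\frac{m}{1+(m-1)\sqrt\varepsilon}. \tag{4.2}
$$
Let $\varepsilon\to0$. □

For variables of one type, the examples in the next proof are the familiar ones; compare [2, 7, 17].

**Theorem 4.3.** *If $\mathcal U$ is not conformal or its graph is not tame, then some system on $\mathcal U$ has no $c$-extension for any $c$.*

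*Proof.* By the proof of Lemma 2.1, it suffices to find such a system on some $\mathcal U_W$. We use two facts about a $c$-extension. By (E1), it preserves every almost sure relation among the discrete variables of a member. By (E1) and (E3), it preserves every almost sure affine relation among the continuous variables of a member.

Suppose first that $W$ is a hole with at most two mixed edges. The maximal members of $\mathcal U_W$ are its edges. On every edge but one, let both variables equal a random sign. On the remaining edge, let them be a random sign and its negative. Choose that edge to be mixed if possible. If there is no mixed edge, an extension has all variables equal to zero, which contradicts (E1) or (2.2). If there are two, an extension has all discrete variables equal to some $I_0$ and all continuous variables equal to some $Y_0$. Then (E1) gives both $E[I_0Y_0]=1$ and $E[I_0Y_0]=-1$.

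Suppose next that $\mathcal U$ is not conformal. Let $W$ be a minimal complete set contained in no member. Then $n=|W|\ge3$, and the maximal members of $\mathcal U_W$ are the sets $W\setminus\{v\}$. Put $D=W\cap\Delta$ and $Q=W\cap\Gamma$. There are three cases.

*Case 1: $D=\emptyset$ or $Q=\emptyset$.* On each $W\setminus\{v\}$, let one uniformly chosen variable be 1 and the others 0. These weak marginals agree by symmetry. An extension satisfies $\sum_{u\ne v}X_u=1$ for every $v$, so every $X_u$ is the constant $1/(n-1)$. This contradicts (E1) or (2.2).

*Case 2: $Q=\{\gamma\}$.* Fix $\delta_0\in D$. On the sets $W\setminus\{\delta\}$, $\delta\in D$, use the weak marginals of independent random signs $I_D$ with $Y_\gamma=I_{\delta_0}$. On $D$, use the uniform law on sign vectors with product 1. These agree, because the proper marginals of the latter law are uniform. An extension satisfies
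$$
E[Y_\gamma I_{\delta_0}]=1,\qquad E\Big[Y_\gamma\prod_{\delta\ne\delta_0}I_\delta\Big]=0,\qquad I_{\delta_0}=\prod_{\delta\ne\delta_0}I_\delta ,
$$
which is impossible.

*Case 3: $D\ne\emptyset$ and $|Q|\ge2$.* Let $\mathbf e$ denote a vector of ones. Take a covariance matrix $\Omega$ on $Q$ whose kernel is spanned by $\mathbf e$. Its proper principal submatrices are positive definite. So there is $t>0$ with $\Omega_{Q\setminus\{\gamma\}}\succeq t^2\mathbf e\mathbf e^\top$ for all $\gamma\in Q$.

Let the discrete variables be independent random signs on every set, and put $\chi=\prod_{\delta\in D}I_\delta$. On $W\setminus\{\delta\}$, $\delta\in D$, prescribe conditional mean 0 and conditional covariance $\Omega$. On $W\setminus\{\gamma\}$, $\gamma\in Q$, prescribe conditional mean $t\chi\mathbf e$ and conditional covariance $\Omega_{Q\setminus\{\gamma\}}-t^2\mathbf e\mathbf e^\top$. Summing the latter over any discrete variable gives mean 0 and covariance $\Omega_{Q\setminus\{\gamma\}}$, so this is a system. An extension satisfies $\sum_\gamma Y_\gamma=0$ and $E[\chi Y_\gamma]=t$ for every $\gamma\in Q$, which is impossible. □

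We can now state the main result.

**Theorem 4.4.** *For every family $\mathcal U$ with marked graph $G$,*
$$
\kappa(\mathcal U)=
\begin{cases}
m(G), & \text{if $\mathcal U$ is conformal and $G$ is tame},\\
\infty, & \text{otherwise}.
\end{cases}
$$
*In the first case, every system has a conditional Gaussian $m(G)$-extension. The value of $\kappa$ is unchanged if we allow only systems with positive cell probabilities and positive definite conditional covariances.*

*Proof.* A system on a conformal family is the same as a system on the cliques of its graph. So the formula and the second assertion follow from Theorems 4.1–4.3.

For the last assertion, note that the proofs of Theorems 4.2 and 4.3 use only (E1), (E3) and (2.2). Take one of their systems. Mix its arrays (2.1), with weight $t>0$, with those of a fixed nondegenerate conditional Gaussian distribution having positive cell probabilities. This gives a nondegenerate system. Suppose that all these systems have $c$-extensions for a fixed $c$.

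In these extensions, the Gram matrices of the variables $\mathbf 1_{\{I=i\}}$ and $Y_\gamma$ are bounded. They therefore converge along a sequence $t\to0$. The limit is again the Gram matrix of a random vector: take $I$ with the limiting probabilities, and let $Y$ be the regression on $I$ determined by the limit plus an independent Gaussian residual. This vector satisfies (E1), (E3) and (2.2) for the original system. Hence the same lower bounds hold. □

**Corollary 4.1.** *Every system on $\mathcal U$ has an exact extension if and only if the maximal members of $\mathcal U$ can be ordered as an MRIP sequence. For all other families, $\kappa(\mathcal U)\ge2$.*

*Proof.* By Theorems 4.4 and 3.2, the first property holds if and only if $\mathcal U$ is conformal and $G^\star$ is chordal. A family with a running intersection ordering is conformal [2]. By Leimer [15], the cliques of $G$ have an MRIP ordering if and only if $G^\star$ is chordal. The last assertion holds because finite values of $\kappa$ are integers. □

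Every positive integer occurs as an inflation factor. Indeed, a tree with a continuous center and $m$ discrete leaves has $\kappa=m$.

For a practical example, consider the moral graph of the emission network in [11]. It is chordal. Its discrete variables are filter state, waste type and burning regimen, and they form a path in this order. One continuous component has only the burning regimen as its boundary, and the other has the whole path. The path has two cliques, so $\kappa=2$. Thus any consistent weak marginals on the cliques can be joined by at most doubling the covariance matrices, and no smaller factor always suffices.

### 4.3 Separation trees and MP-blocks

The next theorem concerns arbitrary marked graphs, including those that are not tame.

**Theorem 4.5.** *Let $T$ be a separation tree for $G$ whose obstructors are complete. The following are equivalent.*

(i) *Every system on $G$ that is feasible on each node of $T$ is feasible on $V$.*

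(ii) *Every MP-block of $G$ lies in a node of $T$.*

*Proof.* Assume (ii). A system feasible on all nodes is feasible on every set inducing an M-prime subgraph. By Lemma 4.1 and induction on the size of the set, it is feasible on every subset of $V$.

Now suppose that an MP-block $U$ lies in no node. Pairwise intersecting subtrees of a tree have a common node, so two vertices of $U$ have disjoint subtrees. Hence some edge of $T$, with obstructor $S$, divides the nodes into two parts with unions $V_1,V_2$, such that $U$ meets both $V_1\setminus S$ and $V_2\setminus S$.

Let $P$ be a component of $G((U\cap V_1)\setminus S)$. Its neighbors in $U\setminus P$ form a complete subset of $S$. Since $G(U)$ is M-prime, $P$ contains a discrete vertex and has a continuous neighbor in $S$. So some discrete $a\in V_1\setminus S$ is joined to $S\cap\Gamma$ by a path whose other vertices are continuous. The same holds for some discrete $b\in V_2\setminus S$. No node contains both $a$ and $b$, so they are nonadjacent. As $S$ is complete, there is an induced path $W$ from $a$ to $b$ with continuous interior.

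Take the system in the proof of Theorem 4.2 for $G(W)$, with $D_1=\{a\}$ and $D_2=\{b\}$. By (4.2), it is not feasible on $W$. The vectors $X^{(1)}$ and $X^{(2)}$ show that it is feasible on $W\setminus\{b\}$ and on $W\setminus\{a\}$. Enlarge it to $G$ as in Lemma 2.1. It is then feasible on every node of $T$, but not on $V$. □

## 5. AN ALGORITHM FOR THE INFLATION FACTOR

In this section, we first compute $\kappa$. By Gilmore's criterion [3], a family is conformal if and only if, for any three members, some member contains their three pairwise intersections. Theorem 3.1 lets us test tameness without listing holes.

**Algorithm** Inflation_Factor

**Input:** A family $\mathcal U$ on $\Delta\cup\Gamma$.

**Output:** $\kappa(\mathcal U)$.

**Begin**

1. Construct $G$. If Gilmore's criterion fails or $G(\Delta)$ is not chordal, return $\infty$.
2. Start with a list containing $G$. While the list is nonempty, remove a graph from it and do the following.
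   - If its discrete part is complete, test whether the graph is chordal. If it is not, return $\infty$.
   - Otherwise find a split $(A,B,S)$. If a component of $G(\Gamma\setminus\Gamma_S)$ has neighbors in both $A$ and $B$, return $\infty$. If none does, add the corresponding graphs $G_1$ and $G_2$ to the list.
3. Count the cliques of the chordal graphs $G(\partial C)$ and return $m(G)$.

**End**

**Theorem 5.1.** *The algorithm computes $\kappa(\mathcal U)$ in polynomial time.*

*Proof.* Correctness follows from Theorems 3.1 and 4.4. At each split, Lemma 3.1(i), applied to the chordal discrete part, gives a vertex of $A$ and a vertex of $B$ adjacent to all of $S$. So the cliques of the discrete part are divided between $G_1$ and $G_2$. A chordal graph on $n\ge1$ vertices has at most $n$ cliques. Step 2 therefore handles at most $2|\Delta|+1$ graphs, and each operation takes polynomial time. □

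For variables of one type and a family with a junction tree, every system has an exact extension. For mixed variables, even recognizing the systems that have one is hard. The chain of partial sums below follows the idea used by Lerner and Parr [16] for inference in hybrid networks.

**Theorem 5.2.** *It is NP-hard to decide whether a system with rational entries, written in binary, has an exact extension. This holds for binary discrete variables and families that have a junction tree and members of size at most three.*

*Proof.* Given positive integers $a_1,\dots,a_n$, it is NP-complete to decide whether $\sum_ka_kx_k=0$ for some $x\in\{-1,1\}^n$ [9]. Use continuous variables $Y_0,\dots,Y_n$, binary variables $I_1,\dots,I_n,J,J'$, and the members
$$
\{J,Y_0\},\qquad \{Y_{k-1},I_k,Y_k\}\quad(1\le k\le n),\qquad \{Y_n,J'\}.
$$
In this order they form a path that is a junction tree.

Define a reference vector as follows. The $I_k$ are independent random signs, $J$ is independent of them and uniform on $\{0,1\}$, and $J'=1-J$. Put $Y_0=-J'\sum_ka_kI_k$ and $Y_k=Y_{k-1}+a_kI_k$. Then $Y_0=0$ when $J=1$, and $Y_n=0$ when $J'=1$. Its arrays (2.1) on the members can be computed in polynomial time.

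On the last member, move probability $\eta=2^{-n-1}$ from $J'=0$ to $J'=1$, and leave the other two arrays unchanged. The first moments vanish in both cells, so the result is a weak marginal. Its restriction to $Y_n$ is unchanged, so we still have a system.

If $\sum_ka_kx_k=0$, then the event $\{J=1,\ (I_1,\dots,I_n)=x\}$ has probability $\eta$, and $Y_n=0$ on it. Changing $J'$ to 1 on this event turns the reference vector into an exact extension.

Conversely, an exact extension satisfies $Y_k-Y_{k-1}=a_kI_k$ almost surely for all $k$. It also satisfies $P(Y_0=0)\ge1/2$ and $P(Y_n=0)\ge1/2+\eta$. Hence $\sum_ka_kI_k=0$ with positive probability. □

## 6. DISCUSSION AND CONCLUSION

We have determined the worst-case cost of joining weak marginals on any family of sets. For variables of one type, the inflation factor is one or infinity, according to whether a junction tree exists. For mixed variables, it can be any positive integer. An MRIP ordering gives the value one, an ordinary junction tree gives a finite value, and the conformal families with tame graphs are exactly those with a finite value.

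Theorem 4.5 gives a meaning to MP-blocks that involves no likelihood. They are the sets that a tree with complete obstructors must keep whole if exact extendability is to be decided on its nodes.

The extension in Theorem 4.1 is conditional Gaussian, but it need not be Markov with respect to $G$. The lower bound in Theorem 4.2 uses rare cells of very different probabilities, and we have not determined the factor when cell probabilities are bounded below. Finally, (E3) bounds the variance of every linear combination within a member. Bounding only the individual variances gives a different problem, which is related to approximate covariance completion [4] and is not settled here.
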